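# Without a Lipschitz Hessian, Second-Order Stationary Policies Cost Linearly Many Trajectories in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines a limit of second-order policy optimization. The VR-CR-PN method of Sun, Zhang and Yang finds a second-order stationary policy from $\tilde O(\epsilon^{-3})$ trajectories, with only logarithmic dependence on the parameter dimension $d$. It assumes bounds on three derivatives of the log-policy, although its target involves only two. We prove that no algorithm keeps such a guarantee when the third bound is dropped. Finding $\theta$ with $\nabla^2J(\theta)\succeq-\delta I$ then takes $\Omega(d/\delta)$ trajectories, and with fewer the success probability is exponentially small in $d$. This holds for two actions, one decision per episode, a fully known smooth policy class and unlimited computation. At fixed accuracy the minimax sample complexity is exactly $\Theta(d)$. The proof uses the Monge–Ampère equation to embed an exponentially long path in a function with bounded Hessian.

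## I. Introduction

Policy optimization is nonconvex, and a small gradient does not rule out a saddle point. Second-order methods therefore also seek a nearly positive semidefinite Hessian. Sun, Zhang and Yang [1] showed that this costs little. Their algorithm VR-CR-PN uses $\tilde O(\epsilon^{-3})$ trajectories, and the dimension enters only as $\log d$.

Their theorem assumes bounded rewards and bounded first, second and third derivatives of $\log\pi_\theta$. The last bound might appear to be an artifact of cubic regularization. Without it, first-order stationary points can still be found at a dimension-free cost [3]. The Hessian at any given parameter can still be estimated from $O(\log d)$ trajectories, using the estimator of [1].

Could another method, perhaps a very slow one, find a second-order stationary policy from $\operatorname{polylog}(d)$ trajectories without the third-derivative bound? We show that none can. The contributions are as follows.

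- **A linear lower bound for all learners.** Curvature tolerance $\delta$ requires $\Omega(d/\delta)$ trajectories, even with no requirement on the gradient (Theorem 2). The same bound holds for population risk minimization when each sampled loss is revealed in full.
- **A path embedding with absolute constants.** Layered graphs of size $2^{\Theta(d)}$ embed in functions with Hessian norm at most one. Curvature stays below a negative constant everywhere except at the end of a chosen path (Theorem 1).
- **The exact dependence on dimension.** A short volume argument gives an $O(d)$ upper bound at fixed accuracy. Dropping the assumption thus moves the complexity from $O(\log d)$ to $\Theta(d)$ (Corollary 1).

## II. Related Work

**Second-Order Policy Optimization.** Maniyar et al. [2] obtained the rate $\tilde O(\epsilon^{-3.5})$, which [1] improved using Hessian-aided variance reduction [3]. Both analyses need a Lipschitz Hessian.

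**Oracle Lower Bounds.** Arjevani et al. [4] proved an $\Omega(\epsilon^{-3}+\delta^{-5})$ bound for stochastic derivative oracles. Chen et al. [5] obtained $\tilde\Theta(\epsilon^{-3}+\delta^{-3})$ for reusable samples with Lipschitz Hessians. Paczolay et al. [6] gave first-order lower bounds in a policy model that hides states and actions. For functions with only a Lipschitz gradient, Guan and So [7] proved hardness of deterministic search for Goldstein second-order stationary points. These results count local queries. They do not constrain a learner that knows the policy class and can evaluate a trajectory at every parameter for free.

**Sample Complexity and Dimension.** Mei, Bai and Montanari [8] proved uniform convergence of empirical Hessians from $O(d\log d)$ samples under a Lipschitz Hessian condition. Feldman [9] showed that empirical risk minimization can need $\Omega(d)$ samples, using exponentially many randomly activated bumps. We borrow that device. His convex problems, however, are solved by stochastic gradient descent at a dimension-free cost. To our knowledge, no algorithm-independent sample lower bound polynomial in $d$ was known for our problem.

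**Proof Techniques.** Hidden paths and chains are standard in lower bounds [10], [11]. Lemma 3 is a smooth version of Lasry–Lions regularization [12]. The use of Monge–Ampère solutions as barriers for small sets is classical [13]. The upper bound uses the Alexandrov–Bakelman–Pucci contact argument [14].

**Table I.** Trajectories as a function of $d$, at fixed accuracy.

| Task | Third derivative bounded | Trajectories |
|---|---|---|
| Find a first-order stationary point [3] | no | $O(1)$ |
| Estimate the Hessian at a given point [1] | no | $O(\log d)$ |
| Find a second-order stationary point [1] | yes | $O(\log d)$ |
| **Find a second-order stationary point (this paper)** | **no** | $\Theta(d)$ |

**Notation.** Norms are Euclidean or spectral, and $[W]=\{1,\dots,W\}$. Functions on the torus $\mathbb T^m=\mathbb R^m/\mathbb Z^m$ are identified with periodic functions. We write $|A|$ for volume and $\bar B(Z,\ell)$ for the closed $\ell$-neighborhood of $Z$. Smooth means $C^\infty$.

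## III. Policy Gradient Framework

Consider an MDP $(\mathcal S,\mathcal A,p,r,\gamma,\rho)$ with initial distribution $\rho$, and policies $\pi_\theta$ indexed by $\theta\in\mathbb R^d$. As in [1], $r$ is a cost, and the objective to be minimized is
$$J(\theta)=\mathbb E_{\pi_\theta}\sum_{k\ge0}\gamma^k r(s_k,a_k).$$

A *learner with budget $n$* knows $\mathcal S$, $\mathcal A$, $\gamma$ and the whole map $\theta\mapsto\pi_\theta$. It observes at most $n$ trajectories, choosing actions by any adaptive randomized rule, and then outputs $\theta_{\rm out}\in\mathbb R^d$. Its computation is unrestricted.

## IV. Formulation of the Hard Instance

### A. Embedding a Path in the Curvature

Hiding one well among many false wells is not enough. Every point outside the true well must have negative curvature, and a learner can follow that curvature toward the solution. We make this trail exponentially long, so that a small sample eventually loses it.

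A *layered graph* has vertex set $\{0,\dots,L\}\times[W]$ and an edge set $E$. Each edge goes from a layer $t$ to layer $t+1$, and each vertex has out-degree at most two.

**Theorem 1.** *There is an absolute constant $c_1>0$ with the following property. Let $m\ge1$, and take a layered graph with $(L+1)W\le32^m$. There are pairwise disjoint sets $\Omega_1,\dots,\Omega_W\subset\mathbb R^{3m}$ and smooth functions $f_\xi:\mathbb R^{3m}\to\mathbb R$, affine in $\xi\in[-1,1]^E$, such that:*

*(a) $|f_\xi|$, $\|\nabla f_\xi\|$ and $\|\nabla^2f_\xi\|$ are at most $1$ everywhere, for every $\xi$.*

*(b) If $\xi$ is the indicator of a path from $(0,1)$ to $(L,i)$, then*
$$\lambda_{\min}(\nabla^2f_\xi(\theta))\le-c_1\qquad\text{for all }\theta\notin\Omega_i.$$

*Proof.* See Section VIII.

Each vertex is represented by a sparse array of balls, with radii growing geometrically along the layers. The parameter has three blocks, used in rotation. When one block lies in a ball of the current vertex, negative curvature pushes the next block into a ball of the following vertex.

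Property (a) relies on all these balls being disjoint. The fine structure must therefore be removed around every coarse ball, which leaves flat holes. We need one function that has negative curvature on all the holes. Adding a separate bump for each hole could accumulate curvature over exponentially many scales. We obtain the function from a Monge–Ampère equation, which requires only that the holes have small total volume.

### B. Hiding the End of a Path

Put $W=2^m$, $N=W^2$ and $L=2N$. Then $(L+1)W\le32^m$.

A *schedule* is a sequence of pairs $i_j<i_j'$ in $[W]$, for $j=1,\dots,N$. It defines a layered graph whose edges in round $j$ are
$$\begin{aligned}
&(2j-2,i)\to(2j-1,i)\to(2j,i) &&\text{for } i\notin\{i_j,i_j'\},\\
&(2j-2,i)\to(2j-1,i_j)\to(2j,i) &&\text{for } i\in\{i_j,i_j'\}.
\end{aligned}$$

A hidden string $b\in\{0,1\}^N$ partitions the edges into $W$ paths, called *wires*. Wire $w$ starts at $(0,w)$. In round $j$, the wires at positions $i_j$ and $i_j'$ exchange positions if $b_j=1$ and keep them otherwise. Let $i^*(b)$ be the final position of wire 1.

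Set $\sigma_1=1$, and let $\sigma_2,\dots,\sigma_W$ be independent uniform signs. Put $\xi_e=\sigma_w$ for every edge $e$ of wire $w$, and call the law of $\xi$ $\mathcal D_b$. Its mean is the indicator of wire 1.

In a small sample, many wires show only $+1$. When wire 1 meets one of them, the sample does not reveal whether they exchanged positions.

**Lemma 1.** *There is a schedule with the following property. If $b$ is uniform, then any estimator based on $\lfloor m/2\rfloor$ independent samples from $\mathcal D_b$ equals $i^*(b)$ with probability at most $\sqrt2\cdot2^{-m/4}$.*

*Proof.* See Section IX.

### C. The MDP

Let $m=\lfloor d/3\rfloor$, and apply Theorem 1 to the graph of this schedule. Regard $f_\xi$ as a function on $\mathbb R^d$ that ignores any remaining coordinates.

The states are $\{-1,1\}^E\cup\{\bot\}$ and the actions are $\{0,1\}$. Every transition leads to $\bot$, where the cost is zero and the policy is uniform. At the other states,
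$$r(\xi,a)=a,\qquad \pi_\theta(1\mid\xi)=\tfrac12+\tfrac18f_\xi(\theta).\tag{1}$$
The only unknown is the initial distribution $\rho_b$. It draws from $\mathcal D_b$ with probability $q$ and returns $\bot$ otherwise.

## V. Complexity Results

**Definition 1.** A parameter $\theta$ is an *$(\epsilon,\delta)$-second-order stationary point* (SOSP) if $\|\nabla J(\theta)\|\le\epsilon$ and $\nabla^2J(\theta)\succeq-\delta I$.

The target in [1] has $\delta$ of order $\sqrt\epsilon$. The following conditions are required for all $s$, $a$ and $\theta$.

**Assumption 1.** $|r(s,a)|\le R_{\max}$.

**Assumption 2.** $\|\nabla\log\pi_\theta(a\mid s)\|\le G_1$.

**Assumption 3.** $\log\pi_\theta(a\mid s)$ is $C^2$ in $\theta$, and $\|\nabla^2\log\pi_\theta(a\mid s)\|\le G_2$.

The fourth assumption of [1] bounds $\nabla^3\log\pi_\theta$. We do not impose it.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $d\ge3$, $\gamma\in[0,1)$ and $0<\delta\le c$. There are a smooth policy class and a family of finite two-action MDPs, differing only in their initial distributions, that satisfy Assumptions 1–3 with $R_{\max}=G_1=G_2=1$. For every learner with budget $n\le cd/\delta$, some MDP in the family satisfies*
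$$\Pr\big[\nabla^2J(\theta_{\rm out})\succeq-\delta I\big]\le3\cdot2^{-d/20}.$$

*Proof.* See Section X.

In the MDP (1), an episode reveals the entire function $\theta\mapsto\sum_a\pi_\theta(a\mid s_0)r(s_0,a)$, whose mean is $J$. Theorem 2 is therefore also a lower bound for learning from i.i.d. bounded, Lipschitz, smooth losses.

The next bound shows that the power of $d$ is correct.

**Proposition 1.** *Let Assumptions 1–3 hold, and put $\eta=\min\{\epsilon,\delta,1\}$. Some learner finds an $(\epsilon,\delta)$-SOSP with probability at least $1-P$ from*
$$O\big(\eta^{-3}[d\log(2/\eta)+\log(1/P)]\big)$$
*trajectories. The constant depends only on $R_{\max}$, $G_1$, $G_2$ and $\gamma$.*

*Proof.* See Section XI.

**Corollary 1 (Dimension Dependence).** *Fix $\gamma$, $\epsilon>0$ and $\delta\in(0,c]$, and let $R_{\max}=G_1=G_2=1$. Under Assumptions 1–3, the minimax number of trajectories for finding an $(\epsilon,\delta)$-SOSP with probability $2/3$ is $\Theta(d)$ as $d\to\infty$.*

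## VI. Conclusions

The third-derivative assumption in [1] has a statistical role. Removing it raises the dependence on dimension from logarithmic to linear for every algorithm, although testing a proposed solution remains cheap.

Our bounds match in $d$ but not in the accuracy. The hard instances have very large state spaces and third derivatives, and we do not determine the rate under a prescribed weaker modulus of Hessian continuity. The learner in Proposition 1 is not claimed to be computationally efficient.

## VII. Useful Lemmas

### A. The Periodic Monge–Ampère Equation

**Lemma 2** ([15, Theorem 2.2]; see also [16, Section 3]). *Let $h>0$ be smooth on $\mathbb T^m$, with $\int h=1$. There is a smooth $v$ on $\mathbb T^m$ with $I+\nabla^2v\succ0$ and $\det(I+\nabla^2v)=h$.*

### B. Capping Negative Curvature

**Lemma 3.** *Let $g$ be smooth on $\mathbb T^m$ with $\nabla^2g\preceq aI$, and let $\zeta>0$. There is a smooth $\tilde g$ on $\mathbb T^m$ with*
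$$\min g\le\tilde g\le\max g,\qquad \tilde g\le g+\zeta,\qquad -2I\preceq\nabla^2\tilde g\preceq aI.$$
*Moreover,*
$$\tilde g(x)\ge g(x)-\zeta,\quad \|\nabla\tilde g(x)-\nabla g(x)\|\le\zeta,\quad \nabla^2\tilde g(x)\preceq\nabla^2g(x)+\zeta I\tag{2}$$
*at every $x$ where either of the following holds:*

*(i) $\nabla^2\tilde g(x)\succeq-I$.*

*(ii) $g(z)\ge g(x)-\frac12\|z-x\|^2$ for all $z\in\mathbb R^m$.*

*Proof.* For $\mu>0$ define
$$\Phi(y)=\mu\log\int_{\mathbb R^m}\exp\Big(\frac{\langle y,z\rangle-g(z)-\|z\|^2}{\mu}\Big)\frac{dz}{(\pi\mu)^{m/2}}.$$
The probability law proportional to the integrand has mean $\nabla\Phi(y)$ and covariance $\mu\nabla^2\Phi(y)\succ0$. Also,
$$-\max g\le\Phi(y)-\|y\|^2/4\le-\min g.$$
Hence $\nabla\Phi$ is a diffeomorphism of $\mathbb R^m$.

Let $\Phi^*$ be the convex conjugate, and set $\tilde g(x)=\Phi^*(x)-\|x\|^2$. This function is smooth and lies between $\min g$ and $\max g$. It is periodic because $\Phi(y+2k)=\Phi(y)+\langle y,k\rangle+\|k\|^2$ for $k\in\mathbb Z^m$.

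Let $\nu_x$ be the law above whose mean is $x$. Write $e^{-V}$ for its density and $\Sigma_x$ for its covariance. Integration by parts gives
$$\mathbb E\nabla V=0,\qquad \mathbb E[\nabla V(z-x)^\top]=I,\qquad \mathbb E[\nabla V\nabla V^\top]=\mathbb E\nabla^2V.$$
A Schur complement then gives $\Sigma_x^{-1}\preceq\mathbb E\nabla^2V$. Consequently,
$$\nabla\tilde g(x)=\mathbb E_{\nu_x}\nabla g,\qquad \nabla^2\tilde g(x)=\mu\Sigma_x^{-1}-2I\preceq\mathbb E_{\nu_x}\nabla^2g.\tag{3}$$
This proves the Hessian bounds.

Let $\mathcal N_x$ be the Gaussian law with mean $x$ and covariance $\frac\mu2I$. Substitution shows that
$$\mu\log\frac{d\nu_x}{d\mathcal N_x}(z)=\tilde g(x)+\langle\nabla\tilde g(x),z-x\rangle-g(z).$$
Taking expectations under the two laws yields
$$\tilde g(x)\le\mathbb E_{\mathcal N_x}g=g(x)+o(1),\qquad \tilde g(x)-\mathbb E_{\nu_x}g=\mu\,\mathrm{KL}(\nu_x\|\mathcal N_x)\ge0.\tag{4}$$
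In this proof, $o(1)$ is uniform in $x$ as $\mu\to0$, with $g$ and $m$ fixed.

Under (i), equation (3) gives $\operatorname{tr}\Sigma_x\le m\mu$. Under (ii), equation (4) gives $\mu\,\mathrm{KL}\le\frac12\operatorname{tr}\Sigma_x+o(1)$. The Donsker–Varadhan inequality, with test function $3\|z-x\|^2/(4\mu)$, gives
$$\mu\,\mathrm{KL}\ge\tfrac34\operatorname{tr}\Sigma_x-\mu m\log2.$$
Thus $\operatorname{tr}\Sigma_x=o(1)$ in both cases.

The functions $g$, $\nabla g$ and $\nabla^2g$ are Lipschitz, so their $\nu_x$-means are within $o(1)$ of their values at $x$. For small enough $\mu$, (3) and (4) give the remaining claims. ∎

### C. Negative Curvature on a Small Set

**Lemma 4.** *Let $A\subset\mathbb T^m$ be compact with $|A|<3^{-m}$. There is a smooth $Q$ on $\mathbb T^m$ with $-2I\preceq\nabla^2Q\preceq I$ everywhere and $\lambda_{\min}(\nabla^2Q)<-1$ on $A$.*

*Proof.* Choose a smooth $\chi\ge0$ that equals $1$ on $A$ and has $\int\chi<3^{-m}$. Apply Lemma 2 to $h=3^m\chi+1-3^m\int\chi$, and put $g=-v$. Then $\nabla^2g\prec I$. On $A$ we have $\det(I-\nabla^2g)\ge3^m$, so $\lambda_{\min}(\nabla^2g)\le-2$ there.

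Let $Q=\tilde g$ be given by Lemma 3 with $\zeta=1/2$. If $\nabla^2Q(x)\succeq-I$ at some $x\in A$, then (2) gives $\lambda_{\min}(\nabla^2Q(x))\le-3/2$, a contradiction. ∎

## VIII. Proof of Theorem 1

Put $D=2^{11}$ and $\ell_t=\Lambda^{t-L}/D$, where $\Lambda\ge D$ is an absolute constant fixed at the end. In this section, constants in $O(\cdot)$ are absolute and independent of $\Lambda$. The notation $o(1)$ refers to $\Lambda\to\infty$, uniformly in $m$, the graph, the path and $\theta$.

### A. Disjoint Balls

Process the vertices $(t,i)$ in decreasing order of $t$, breaking ties arbitrarily. Call a point of $\mathbb T^m$ *available* if its distance from each previously chosen set $Z_{s,j}$ is at least $7\ell_s$. Let $Z_{t,i}$ be a maximal set of available points with pairwise distances at least $D\ell_t$. Define
$$Z_t=\bigcup_iZ_{t,i},\qquad A=\bigcup_t\bar B(Z_t,7\ell_t).$$
The construction has three immediate properties.

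- **(P1)** The balls $\bar B(z,3\ell_t)$, over all $(t,i)$ and $z\in Z_{t,i}$, are pairwise disjoint.
- **(P2)** Every $x\notin A$ is within $D\ell_t$ of $Z_{t,i}$, for every $(t,i)$.
- **(P3)** If $x\in\bar B(Z_s,3\ell_s)$ and $t<s$, then $\operatorname{dist}(x,Z_t)\ge4\ell_s\ge4D\ell_t$.

The open balls of radius $D\ell_t/2\le1/2$ around $Z_{t,i}$ are disjoint and embedded in the torus. Comparing volumes gives
$$|A|\le32^m(14/D)^m<3^{-m}.$$
Let $Q$ be given by Lemma 4 for this set $A$.

### B. Bumps and Guides

Fix a smooth nonincreasing $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$, equals $e^{-1/(1-u)}$ on $[\frac34,1)$, and vanishes on $[1,\infty)$. Put $\psi_0=\psi(3/4)=e^{-4}$ and $\kappa=\psi_0/2$.

The Hessian of $\psi(\|x\|)$ has radial eigenvalue $\psi''(u)$ and tangential eigenvalue $\psi'(u)/u$, where $u=\|x\|$. Its norm is therefore bounded independently of $m$. Using torus distances, define
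$$\beta_{t,i}(x)=\sum_{z\in Z_{t,i}}\psi\Big(\frac{\|x-z\|}{\ell_t}\Big),\qquad \chi_t(x)=\sum_{z\in Z_t}\psi\Big(\frac{\|x-z\|}{3\ell_t}\Big).$$
By (P1), both take values in $[0,1]$. Also, $\chi_t=1$ wherever $\beta_{t,i}>0$.

**Lemma 5.** *There are an absolute constant $K$, independent of $\Lambda$, and smooth functions $\Gamma_{t,i}$ on $\mathbb T^m$ such that:*

*(a) $-K\ell_t^2\le\Gamma_{t,i}\le-\ell_t^2$, $\|\nabla\Gamma_{t,i}\|\le K\ell_t$ and $\|\nabla^2\Gamma_{t,i}\|\le K$.*

*(b) If $\operatorname{dist}(x,Z_{t,i})\ge\ell_t/2$ and $\beta\in[\psi_0,1]$, then*
$$\lambda_{\min}\big(\kappa\nabla^2Q(x)+\beta\nabla^2\Gamma_{t,i}(x)\big)\le-\kappa+1/\Lambda.$$

*(c) If $x\in\bar B(Z_s,3\ell_s)$ for some $s>t$, then $\nabla^2\Gamma_{t,i}(x)\preceq I/\Lambda$.*

*Proof.* Apply Lemma 3 with $\zeta=\min\{\ell_0^2,1/\Lambda\}$ to
$$g(x)=-2D^2\ell_t^2\sum_{z\in Z_{t,i}}\psi(2\|x-z\|/\ell_t).$$
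The summands have disjoint supports, so $\|\nabla^2g\|=O(1)$. Set $\Gamma_{t,i}=\tilde g-\ell_t^2$. Lemma 3 gives the value and Hessian bounds in (a). Taylor's formula over a step of length $\ell_t$ then gives the gradient bound.

For (b), note that $g$, $\nabla g$ and $\nabla^2g$ vanish at $x$. If $\lambda_{\min}(\nabla^2\tilde g(x))<-1$, the eigenvalue in question is at most $\kappa-\psi_0=-\kappa$.

Otherwise (2) holds at $x$, and we claim that $x\in A$. If not, (P2) supplies $z\in Z_{t,i}$ with $\|z-x\|\le D\ell_t\le1$. By (2) and $\nabla^2\tilde g\succeq-2I$,
$$-2D^2\ell_t^2+\zeta\ge\tilde g(z)\ge-2\zeta-D^2\ell_t^2,$$
which contradicts the choice of $\zeta$. Hence $\lambda_{\min}(\nabla^2Q(x))<-1$, while $\nabla^2\tilde g(x)\preceq\zeta I$. This proves (b).

For (c), (P3) puts $x$ at distance at least $2D\ell_t$ from the support of $g$. Since $g\ge-2D^2\ell_t^2$, condition (ii) of Lemma 3 holds, and (2) gives the claim. ∎

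### C. The Function and Its Hessian Bound

Write $\theta=(x_0,x_1,x_2)$ with blocks in $\mathbb R^m$, and read block subscripts modulo 3. For $t\ge-1$ put
$$\omega_t(\theta)=\prod_{s=t+2}^L\big(1-\chi_s(x_s)\big),$$
where an empty product equals $1$. For an edge $e$ from $(t,i)$ to $(t+1,j)$, define
$$\phi_e(\theta)=\omega_t(\theta)\,\beta_{t,i}(x_t)\,\Gamma_{t+1,j}(x_{t+1}).$$
The unscaled function is
$$F_\xi(\theta)=\kappa\sum_{j=0}^2Q(x_j)+\omega_{-1}(\theta)\,\Gamma_{0,1}(x_0)+\sum_{e\in E}\xi_e\phi_e(\theta).$$

By (P1), near any point $\omega_t$ has at most one nonconstant factor per block. Its derivatives of order $k\le2$ are thus $O(\ell_{t+2}^{-k})$, and the product rule gives $\|\nabla^2\phi_e\|=O(\Lambda^2)$. The same bound holds for $\omega_{-1}\Gamma_{0,1}$.

By (P1) and the out-degree bound, at most six edge terms are nonzero near any point. Therefore
$$\|\nabla^2F_\xi\|=O(\Lambda^2)\qquad\text{for all }\xi\in[-1,1]^E.\tag{5}$$

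### D. Negative Curvature Away from the Endpoint

Let $\xi$ be the indicator of a path $(t,i_t)_{t=0}^L$ with $i_0=1$. Abbreviate
$$\beta_t=\beta_{t,i_t}(x_t),\qquad \Gamma_t=\Gamma_{t,i_t}(x_t),\qquad \beta_{-1}=1.$$
Then
$$F_\xi=\kappa\sum_jQ(x_j)+\sum_{t=-1}^{L-1}\omega_t\beta_t\Gamma_{t+1}.$$
Let $H_j$ be the diagonal block of $\nabla^2F_\xi$ belonging to $x_j$. We show that if $\beta_L=0$, then some $H_j$ has an eigenvalue at most $-\kappa+o(1)$.

*Diagonal blocks.* The factors of $\omega_t$ that depend on $x_t$, $x_{t+1}$ and $x_{t+2}$ have indices at least $t+3$, $t+4$ and $t+2$, respectively. Terms that differentiate $\omega_t$ therefore contribute the following amounts to the three diagonal blocks of $\nabla^2(\omega_t\beta_t\Gamma_{t+1})$:
$$O\Big(\frac{\ell_{t+1}^2}{\ell_t\ell_{t+3}}\Big),\qquad O\Big(\frac{\ell_{t+1}}{\ell_{t+4}}\Big),\qquad O\Big(\frac{\ell_{t+1}^2}{\ell_{t+2}^2}\Big).$$
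Each is $O(1/\Lambda)$, and at most four path terms are locally nonzero.

Put $B_t=\Gamma_{t+1}\nabla^2\beta_t$ for $0\le t<L$, and $B_L=0$. We obtain
$$H_j=\kappa\nabla^2Q(x_j)+\sum_{\substack{0\le t\le L\\ t\equiv j\ (\mathrm{mod}\ 3)}}\big(\omega_{t-1}\beta_{t-1}\nabla^2\Gamma_t+\omega_tB_t\big)+O(1/\Lambda).\tag{6}$$
In this sum, at most one $B_t$ and at most two of the $\beta_{t-1}$ are nonzero.

*The rim of a bump.* Suppose that $0\le t<L$, $\omega_t=1$ and $\beta_t<\psi_0$. We claim that
$$\lambda_{\min}(H_t)\le-1,\qquad\text{or else}\qquad \beta_t=o(1)\ \text{ and }\ B_t\preceq o(1)I.\tag{7}$$

If $\beta_t=0$, then $B_t=0$ and the claim holds. Otherwise $\beta_t=\psi(u)$ for some $u\in(3/4,1)$. With $y=1-u$,
$$|\psi'(u)|=\frac{\psi(u)}{y^2},\qquad \psi''(u)=\frac{(1-2y)\psi(u)}{y^4}\ge\frac{\psi(u)}{2y^4}.$$
Put $M=-\Gamma_{t+1}/\ell_t^2\ge\Lambda^2$. The radial eigenvalue of $B_t$ is $-M\psi''(u)$, and its tangential eigenvalue is $M|\psi'(u)|/u$.

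For large $\Lambda$, the other terms of (6) have total norm at most $2K+1$. So if $M\psi''(u)\ge2K+2$, the first alternative holds.

If not, then $\psi(u)\le\psi''(u)=O(\Lambda^{-2})$, and hence $y=O(1/\log\Lambda)$. The tangential eigenvalue is at most $\frac83y^2M\psi''(u)=o(1)$. This proves (7).

*The coarsest occupied layer.* Assume $\beta_L=0$. Let $s$ be the largest $t$ with $x_t\in\bar B(Z_t,3\ell_t)$, and put $s=-1$ if there is none. Then $\omega_t=1$ for $t\ge s-1$. Also, $\beta_t=0$ and $B_t=0$ for $t>s$.

**Case 1: $\beta_s\ge\psi_0$.** Here $s<L$. If $s\ge0$, then $\chi_s(x_s)=1$, so $\omega_t=0$ for $t\le s-2$. Whether or not $s=-1$, equation (6) reduces to
$$H_{s+1}=\kappa\nabla^2Q(x_{s+1})+\beta_s\nabla^2\Gamma_{s+1}+O(1/\Lambda).$$
By maximality of $s$, the block $x_{s+1}$ is farther than $3\ell_{s+1}$ from $Z_{s+1}$. Lemma 5(b) gives the required eigenvalue.

**Case 2: $\beta_s<\psi_0$.** Here $s\ge0$, $x_s\in A$ and $\operatorname{dist}(x_s,Z_{s,i_s})>3\ell_s/4$.

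The first alternative of (7) would finish the argument. We may therefore assume that $B_s\preceq o(1)I$, which is automatic when $s=L$. For the same reason, we may assume that either $\beta_{s-1}\ge\psi_0$ or $\beta_{s-1}=o(1)$.

For $t<s$ with $t\equiv s\pmod3$, (P1) gives $B_t=0$, and Lemma 5(c) gives $\nabla^2\Gamma_t\preceq I/\Lambda$. Thus
$$H_s\preceq\kappa\nabla^2Q(x_s)+\beta_{s-1}\nabla^2\Gamma_s+o(1)I.$$
If $\beta_{s-1}\ge\psi_0$, apply Lemma 5(b). If $\beta_{s-1}=o(1)$, apply Lemma 5(a) and Lemma 4. Either way, $\lambda_{\min}(H_s)\le-\kappa+o(1)$.

### E. Rescaling

Fix an absolute $\Lambda$ large enough that the preceding argument gives $\lambda_{\min}(\nabla^2F_\xi)\le-\kappa/2$ whenever $\beta_L=0$. The bound in (5) is then an absolute constant $C_0$.

By periodicity, $F_\xi$ and $\nabla F_\xi$ are bounded uniformly in $\theta$ and $\xi$. For small enough $a>0$, the functions
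$$f_\xi(\theta)=C_0^{-1}a^2F_\xi(\theta/a)$$
therefore satisfy Theorem 1(a). Set $\Omega_i=\{\theta:\beta_{L,i}(x_L/a)>0\}$. These sets are disjoint by (P1), and Theorem 1(b) holds with $c_1=\kappa/(2C_0)$. ∎

## IX. Proof of Lemma 1

Put $k=\lfloor m/2\rfloor$, and choose the $N$ pairs of the schedule independently and uniformly. The *label* of a wire is the vector of its signs in the $k$ samples. The number of wires with the all-ones label is
$$Y=1+\operatorname{Bin}(W-1,2^{-k}).$$

Let $\mathcal F_j$ be generated by the first $j$ pairs and by the labels at all positions of layers $0,2,\dots,2j$. Every edge carries the label of its endpoint in an even layer, so $\mathcal F_N$ determines the samples.

Let $p_j$ be the conditional law, given $\mathcal F_j$, of the position of wire 1 after round $j$. It is supported on the set $U_j$ of the $Y$ positions with the all-ones label.

The $j$th pair and the bit $b_j$ are independent of everything earlier. If the two paired labels differ, round $j$ reveals $b_j$, and $p_j$ is a permutation of $p_{j-1}$. If they agree, the round reveals nothing about $b_j$, and the two corresponding entries of $p_{j-1}$ are averaged.

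Hence $\|p_j\|^2$ changes only when the pair $\{i,i'\}$ lies in $U_{j-1}$. It then decreases by $\frac12(p_{j-1}(i)-p_{j-1}(i'))^2$. Put $V_j=\|p_j\|^2-1/Y$. Since
$$\sum_{\{i,i'\}\subset U_{j-1}}\big(p_{j-1}(i)-p_{j-1}(i')\big)^2=YV_{j-1},$$
we have
$$\mathbb E[V_j\mid\mathcal F_{j-1}]=\Big(1-\frac{Y}{W(W-1)}\Big)V_{j-1}.$$
With $N=W^2$, this gives $\mathbb E[V_N\mid Y]\le e^{-Y}\le1/Y$. Moreover,
$$\mathbb E\frac1Y=\frac{1-(1-2^{-k})^W}{W2^{-k}}\le\frac{2^k}{W}.$$
The optimal success probability, averaged over schedules, is therefore at most
$$\mathbb E\max_ip_N(i)\le\big(\mathbb E\|p_N\|^2\big)^{1/2}\le\sqrt{2^{k+1}/W}\le\sqrt2\cdot2^{-m/4}.$$
Some fixed schedule has optimal success probability no larger than this average. ∎

## X. Proof of Theorem 2

Set $c=c_1/960$, and use the MDP of Section IV-C with $q=16\delta/c_1\le1$.

By Theorem 1(a), both action probabilities are at least $3/8$. Hence $\|\nabla\log\pi_\theta\|\le1/3$ and $\|\nabla^2\log\pi_\theta\|\le1/3+1/9$, so Assumptions 1–3 hold.

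Let $\bar\xi$ be the indicator of wire 1. Since $f_\xi$ is affine in $\xi$,
$$J(\theta)=q\big(\tfrac12+\tfrac18f_{\bar\xi}(\theta)\big).$$
By Theorem 1(b), $\lambda_{\min}(\nabla^2J)\le-2\delta$ outside $\Omega_{i^*(b)}$. The sets $\Omega_i$ are disjoint and do not depend on $b$. Any successful output therefore identifies $i^*(b)$.

A trajectory is determined by its initial state and the learner's own actions. Given $k=\lfloor m/2\rfloor$ samples from $\mathcal D_b$, we can simulate the learner by tossing a coin of bias $q$ for each episode. On heads we use the next sample, and on tails we use $\bot$.

The simulation fails only if more than $k$ heads occur. Since $m\ge d/5$, we have $nq\le d/60\le m/12$. The Chernoff bound gives
$$\Pr[\operatorname{Bin}(n,q)\ge m/2]\le(e/6)^{m/2}\le2^{-m/2}.$$
By Lemma 1, the learner's success probability for uniform $b$ is at most
$$\sqrt2\cdot2^{-m/4}+2^{-m/2}\le3\cdot2^{-d/20}.$$
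The same bound holds for at least one fixed $b$. ∎

## XI. Proof of Proposition 1

Constants in this section depend only on $R_{\max}$, $G_1$, $G_2$ and $\gamma$. Put $\alpha=\eta/8$.

The first two derivatives of the $k$th term of $J$ are $O(\gamma^k(k+1)^2)$. Choose a horizon $H$ so that the truncated return $F=J_H$ has gradient and Hessian uniformly within $\eta/2$ of those of $J$.

**Local model.** Let $\mathcal B$ be the closed ball of radius $\ell=\min\{1,(1-\gamma)/(2G_1)\}$ around the origin. For a trajectory drawn from $\pi_\theta$, define
$$f(h)=\sum_{k<H}\gamma^kr(s_k,a_k)\prod_{j\le k}\frac{\pi_{\theta+h}(a_j\mid s_j)}{\pi_\theta(a_j\mid s_j)},\qquad h\in\mathcal B.$$
Its mean is $F(\theta+h)$. The $k$th product is at most $e^{G_1\ell(k+1)}$, and $\gamma e^{G_1\ell}\le e^{-(1-\gamma)/2}<1$. Thus $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|$ are bounded on $\mathcal B$ by a constant $B\ge1$.

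**Learner.** At the current $\theta$, average $n_0$ fresh copies of $f$ to obtain $\hat F$. If $\min_{\mathcal B}\hat F\le\hat F(0)-\alpha\ell^2/8$, add a minimizer to $\theta$ and repeat. Otherwise return $\theta+h$, with $h$ uniform on
$$\hat S=\{h\in\mathcal B:\|\nabla\hat F(h)\|\le3\alpha,\ \nabla^2\hat F(h)\succeq-2\alpha I\}.$$
Allow at most $T=\lfloor32B/(\alpha\ell^2)\rfloor+1$ iterations. Return an arbitrary point if they run out or if $|\hat S|=0$.

**Concentration.** Call $h$ *bad* if $\nabla\hat F(h)$ or $\nabla^2\hat F(h)$ differs from its mean by more than $\alpha$. Put $\varepsilon_0=(C/\alpha)^de^{-n_0\alpha^2/C}$ for a large constant $C$. Hoeffding's inequality, with nets of $\mathcal B$ and of the unit sphere, gives two bounds:

- With probability at least $1-\varepsilon_0$, $\sup_{h\in\mathcal B}|\hat F(h)-F(\theta+h)|\le\alpha\ell^2/32$.
- Each fixed $h$ is bad with probability at most $\varepsilon_0$.

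By Fubini's theorem and Markov's inequality, the bad set has relative volume at most $\sqrt{\varepsilon_0}$, except with probability $\sqrt{\varepsilon_0}$. Suppose that the uniform bound and this volume bound hold at every iteration.

Each move then decreases $F$ by at least $\alpha\ell^2/16$, so the learner stops within $T$ iterations. When it stops,
$$F(\theta+h)\ge F(\theta)-3\alpha\ell^2/16\qquad\text{for all }h\in\mathcal B.$$

**Volume of solutions.** For $\|v\|\le\alpha\ell/4$, consider
$$h\mapsto F(\theta+h)+\tfrac\alpha2\|h\|^2-\langle v,h\rangle.$$
This function is larger on $\partial\mathcal B$ than at $0$, so it has an interior minimizer. That minimizer satisfies $\nabla F(\theta+h)+\alpha h=v$ and lies in
$$S=\{h\in\mathcal B:\|\nabla F(\theta+h)\|\le2\alpha,\ \nabla^2F(\theta+h)\succeq-\alpha I\}.$$
The map $h\mapsto\nabla F(\theta+h)+\alpha h$ is $2B$-Lipschitz, and its image of $S$ contains a ball of radius $\alpha\ell/4$. Hence
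$$|S|/|\mathcal B|\ge v_0:=\big(\alpha/(8B)\big)^d.$$

Every point of $S$ that is not bad lies in $\hat S$. Every point of $\hat S$ that is not bad yields an $(\epsilon,\delta)$-SOSP of $J$. The total failure probability is therefore at most
$$T(\varepsilon_0+\sqrt{\varepsilon_0})+\frac{\sqrt{\varepsilon_0}}{v_0-\sqrt{\varepsilon_0}}.$$
This is at most $P$ once $\sqrt{\varepsilon_0}\le Pv_0/(4T)$, which holds for some
$$n_0=O\big(\alpha^{-2}[d\log(1/\alpha)+\log(1/P)]\big).$$
Multiplying by $T=O(1/\alpha)$ completes the proof. ∎
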